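\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How Much Look-Ahead Does Relaxed-Projection Splitting Need\\ for Operators of Arbitrary Growth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The relaxed-projection splitting algorithm of Bello Cruz and D\'iaz Mill\'an solves variational inequalities for a sum of $m$ everywhere defined maximal monotone operators. Each iteration is a cycle of explicit steps with a common positive stepsize. The convergence hypothesis involves operator values that are produced only after this stepsize has been chosen. We determine how many additional evaluations per iteration, called probes, are needed to choose it when nothing is known about the growth of the operators. For $m\ge2$ and in dimension at least two, the answer is exactly $m-1$ for deterministic rules and exactly one for randomized rules. With fewer probes, the averaged iterates diverge on a smooth convex minimization problem in the plane, with probability arbitrarily close to one in the randomized case. Every deterministic linesearch with a capped number of trials fails too. In infinite dimension, the deterministic lower bound persists on the unit ball. The matching rules work in every Hilbert space. They give weak convergence on every solvable problem whose constraint has subgradients bounded on bounded sets, with no boundedness assumption on the operators.
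\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, and $P_D$ denotes the metric projection onto a nonempty closed convex set $D$. We are given maximal monotone operators $T_1,\dots,T_m:\HH\rightrightarrows\HH$, each with domain $\HH$, and a continuous convex function $c:\HH\to\RR$. With $T=T_1+\dots+T_m$ and $C=\{x\in\HH:c(x)\le0\}$, we consider the variational inequality
\begin{equation}\label{vi}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ such that } \la u_*,x-x_*\ra\ge0\quad\text{for all } x\in C,
\end{equation}
and write $S_*$ for the set of its solutions $x_*$.

Bello Cruz and D\'iaz Mill\'an \cite{BD} solve \eqref{vi} without resolvents and without projections onto $C$. Their method combines the relaxed projections of \cite{Fuk,BI}, the incremental steps of \cite{NB} and the averaging of \cite{Bruck}. From a nearly feasible point $z_0^k$, and with a halfspace $C_k\supseteq C$, iteration $k$ performs the cycle
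\begin{equation}\label{cycle}
z_i^k=P_{C_k}\big(z_{i-1}^k-\alpha_ku_i^k\big),\qquad u_i^k\in T_i(z_{i-1}^k),\qquad i=1,\dots,m.
\end{equation}
Weighted averages of the points $z_m^k$ converge weakly to a solution \cite[Theorem 3.6]{BD} under the hypothesis
\begin{equation}\label{H2}\tag{H2}
\sum_{k}\alpha_k=\infty,\qquad \sum_{k}(\eta_k\alpha_k)^2<\infty,\qquad\text{where }\ \eta_k:=\max\{1,\|u_1^k\|,\dots,\|u_m^k\|\}.
\end{equation}
Some condition of this kind is unavoidable. If $C=\RR^2$ and $T_1=-T_2$ is the rotation by a right angle, then a cycle multiplies its starting point by $1+\alpha_k^2$.

The trouble with \eqref{H2} is that $\eta_k$ depends on $\alpha_k$. The difficulty of meeting \eqref{H2} is raised in \cite[Section 4]{BD}, where the choice $\alpha_k=\beta_k/\eta_k$, with $(\beta_k)\in\ell_2\setminus\ell_1$, is proposed. For $m=1$ this is the classical normalization. For $m\ge2$ it is an implicit equation, because $u_2^k$ is evaluated at a point that depends on $\alpha_k$. Can an explicit formula, however elaborate, replace this equation?

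We show that no formula based only on $u_1^k$ and the past can do so, and we find exactly how much more information is needed. Call a \emph{probe} any evaluation of an operator, other than $u_1^k$, that is made in iteration $k$ before $\alpha_k>0$ is fixed. For $m\ge2$ we prove the following.
\begin{itemize}
\item Every deterministic rule with at most $m-2$ probes per iteration diverges on some problem in $\RR^2$ whose operators are gradients of $C^\infty$ strictly convex functions with a common minimizer (Theorem \ref{th-det}). In infinite dimension, such a rule also diverges on a smooth convex problem over the unit ball (Theorem \ref{th-ball}).
\item Every deterministic linesearch diverges on some smooth convex problem in $\RR^2$ if it caps its number of trial cycles, however large the cap (Theorem \ref{th-ls}).
\item Every randomized rule without probes diverges on some smooth convex problem in $\RR^2$, with probability as close to one as we wish (Theorem \ref{th-rand}).
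\item Conversely, $m-1$ deterministic probes per iteration suffice, and a single randomized probe suffices almost surely (Theorem \ref{th-up}). This holds in every Hilbert space, for every solvable problem in which $\partial c$ is bounded on bounded sets. The operators may be unbounded on bounded sets.
\end{itemize}
The successful probes are not trial steps. They are placed at twice an iterate, where monotonicity turns one value of $T_i$ into a bound on $T_i$ over a whole ball.

The lower bounds concern the cycle \eqref{cycle}, with one positive stepsize for all operators, and they use operators whose growth is not known in advance. They apply to the most expensive iteration, not to the average one. Section \ref{remarks} discusses these restrictions.

Let us place the results. For a single operator, the look-ahead problem does not arise. Normalized steps handle subgradients of unknown size \cite{AIS,Grimmer}, and adaptive rules without linesearch handle locally Lipschitz operators in finite dimension \cite{Mal,MM,OTL}. The recent relaxed-projection methods \cite{BBILS,DM} also treat a single operator. The standard theory of incremental methods assumes bounded subgradients \cite{NB,Bert}. On the negative side, it is well known that explicit steps of \emph{prescribed} size can diverge under superlinear growth \cite{HJK,AD}. In online learning, Cutkosky and Boahen \cite{CB} showed that an unknown gradient scale is costly for every algorithm, but there the loss changes in every round. We know of no earlier lower bound for all adaptive stepsize rules of a cyclic method on a fixed solvable problem. Our constructions use the resisting oracle technique of Nemirovski and Yudin \cite{NY}.

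Section \ref{prelim} collects the tools. Section \ref{algo} defines the algorithm and the stepsize rules, whose convergence is proved in Subsection \ref{conv}. The lower bounds occupy Section \ref{lower}.

\section{Preliminary Results}\label{prelim}

We begin with two known facts.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[\bf(a)] For each $a\in\HH$ there are $r>0$ and $M\ge1$ such that $\|v\|\le M$ whenever $v\in T_i(w)$, $\|w-a\|\le r$ and $1\le i\le m$.
\item[\bf(b)] If $\hat x\in C$ and $\la v,x-\hat x\ra\ge0$ for all $x\in C$ and $v\in T(x)$, then $\hat x\in S_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) is the local boundedness theorem of \cite{R69}. For (b), let $N_C$ be the normal cone operator of $C$. The pair $(\hat x,0)$ is monotonically related to the graph of $T+N_C$, which is maximal monotone by \cite{R70}.
\end{proof}

The next inequality is a standard companion of local boundedness.

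\begin{lemma}\label{coerc}
Let $a,r,M$ be as in Lemma \ref{facts}(a). For all $y\in\HH$ and $u\in T_i(y)$,
\[
r\|u\|\le\la u,y-a\ra+M(\|y-a\|+r).
\]
\end{lemma}
\begin{proof}
We may assume $u\ne0$. Take $w=a+ru/\|u\|$ and $v\in T_i(w)$. Monotonicity gives
\[
\la u,y-a\ra-r\|u\|=\la u,y-w\ra\ge\la v,y-w\ra\ge-M(\|y-a\|+r).\qedhere
\]
\end{proof}

We now show what one probe can achieve. It matters that the constants do not depend on $z$.

\begin{lemma}\label{probe}
There are $\rho>0$ and $\kappa\ge1$ such that, for all $i$, all $z\in\HH$ and all $v\in T_i(2z)$,
\[
\|y-z\|\le\rho,\quad u\in T_i(y)\qquad\Longrightarrow\qquad \|u\|\le\kappa\,(1+\|z\|)(1+\|v\|).
\]
\end{lemma}
\begin{proof}
Take $r$ and $M$ for $a=0$, and let $\rho=r/4$. By monotonicity, $\la u,2z-y\ra\le\la v,2z-y\ra$. Hence
\[
\la u,y\ra=\la u,2z-y\ra+2\la u,y-z\ra\le\|v\|(\|z\|+\rho)+\tfrac r2\|u\|.
\]
Lemma \ref{coerc} then yields $\frac r2\|u\|\le(\|v\|+M)(\|z\|+\rho)+Mr$, and the claim follows.
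\end{proof}

The last lemma lets us change a gradient at one point without disturbing earlier evaluations. Let $\mathcal F$ be the class of strictly convex, Lipschitz, $C^\infty$ functions on $\RR^2$. It contains $\omega(x):=\sqrt{1+\|x\|^2}$.

\begin{lemma}\label{surgery}
Let $f\in\mathcal F$, let $K\subset\RR^2$ be compact, and let $y\notin K$. Let $\nu$ be a unit vector with $\la x-y,\nu\ra\le0$ for all $x\in K$. For every $G\ge0$ there is $\tilde f\in\mathcal F$ that equals $f$ on a neighborhood of $K$ and satisfies $\nabla\tilde f(y)=\nabla f(y)+G\nu$.
\end{lemma}
\begin{proof}
For $\delta>0$, define $g\in\mathcal F$ by
\[
g(x)=f(y)+\la\nabla f(y)+G\nu,x-y\ra+\delta\,\omega(x-y).
\]
Then $g(y)=f(y)+\delta$ and $\nabla g(y)=\nabla f(y)+G\nu$. For $x\in K$,
\[
f(x)-g(x)\ge\big[f(x)-f(y)-\la\nabla f(y),x-y\ra\big]-\delta\,\omega(x-y).
\]
The bracket has a positive minimum on $K$, so we can fix $\delta$ such that $f-g\ge\delta$ on $K$.

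We glue $f$ and $g$ by the usual regularized maximum. Let $\chi$ be a convex $C^\infty$ function with $\chi(s)=|s|$ for $|s|\ge\delta/2$, and put $\Psi(p,q)=\frac12(p+q+\chi(p-q))$. The function $\Psi$ is smooth, Lipschitz, convex and nondecreasing in each variable, and $\Psi(p+s,q+s)=\Psi(p,q)+s$. These properties imply that $\tilde f:=\Psi(f,g)$ belongs to $\mathcal F$. Finally, $\tilde f=f$ near $K$ and $\tilde f=g$ near $y$.
\end{proof}

\section{Stepsize Rules for the Splitting Algorithm}\label{algo}

Fix $\theta>0$ and a positive sequence $(\beta_k)\in\ell_2\setminus\ell_1$. Each $T_i$ is accessed through a fixed but arbitrary selection $t_i(y)\in T_i(y)$. As in \cite{BD}, we assume from now on:

\medskip
\noindent (H1) $\partial c$ is bounded on bounded sets.
\medskip

\noindent The Inner Loop of \cite{BD} does not involve the operators. From $z^k$ it produces a point $z_0^k$ and a set $C_k$, which is a halfspace or $\HH$. Under (H1) it stops, and its output satisfies
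\begin{equation}\label{inner}
C\subseteq C_k,\qquad z_0^k\in C_k,\qquad \dist(z_0^k,C)\le\theta\beta_k,\qquad \|z_0^k-x\|\le\|z^k-x\|\ \ \text{for all }x\in C;
\end{equation}
see \cite[Section 3 and Proposition 3.1]{BD}. Our convergence proofs use nothing else about it. We take the tolerance $\theta\beta_k$, as in \cite[Algorithm A1]{BD}, rather than $\theta\alpha_k$, so that the loop does not have to wait for the stepsize. In all our counterexamples its output is independent of the tolerance.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A.} Take $z^0\in\HH$, and set $x^0=z^0$ and $\sigma_{-1}=0$. For $k=0,1,\dots$:

\smallskip
{\bf Step 1.} Obtain $(z_0^k,C_k)$ from $z^k$, and evaluate $u_1^k=t_1(z_0^k)$.

\smallskip
{\bf Step 2.} A stepsize rule announces $\alpha_k>0$.

\smallskip
{\bf Step 3.} Perform the cycle \eqref{cycle} with $u_i^k=t_i(z_{i-1}^k)$, and set $z^{k+1}=z_m^k$.

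\smallskip
{\bf Step 4.} Set $\sigma_k=\sigma_{k-1}+\alpha_k$ and $x^{k+1}=(\sigma_{k-1}x^k+\alpha_kz^{k+1})/\sigma_k$.
\end{minipage}}\end{center}

\begin{definition}\label{rule}
A \emph{stepsize rule} knows $m$, $c$ and $z^0$, and remembers all earlier iterates and evaluations. In Step 2 it may request, one after another, values $t_i(y)$ of its choice before announcing $\alpha_k$. Each request is a \emph{probe}, even if the cycle later uses the same value. A \emph{randomized} rule also depends on a random seed, drawn after the problem is fixed, in such a way that the stepsizes are random variables.

A rule is \emph{universal} if $(x^k)$ converges weakly to a point of $S_*$ for all problems with $S_*\ne\emptyset$, all selections and all starting points. For a randomized rule, this must hold almost surely.
\end{definition}

No continuity or computability is required of a rule. The most familiar way of probing is the following.

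\begin{definition}
A \emph{linesearch} is a rule whose probes in iteration $k$ are the evaluations of trial runs of \eqref{cycle} from $z_0^k$, with adaptively chosen trial stepsizes $a\ge0$. The announced stepsize need not be one of those tried. The linesearch is \emph{capped} if, in each iteration, a finite bound on the number of trials is fixed before the first trial.
\end{definition}

The trial $a=0$ reveals $t_1(z_0^k),\dots,t_m(z_0^k)$. Thus normalizing by these values is a capped linesearch. So is any fixed number of fixed-point iterations on the equation $\alpha_k=\beta_k/\eta_k$.

We now give three rules that succeed. The quantity
\[
b_i(z):=(1+\|z\|)\big(1+\|t_i(2z)\|\big)
\]
costs one probe.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Rule D} ($m-1$ probes). Set $\alpha_k=\beta_k/\Gamma_k$, where
\[
\Gamma_k=\max\{1,\|u_1^k\|,b_2(z_0^k),\dots,b_m(z_0^k)\}.
\]

{\bf Rule R} (one probe, $m\ge2$). Divide the iterations into consecutive blocks of length $m-1$. In the first iteration $l$ of block $s$, set $w^s=z_0^l$ and draw a uniformly random ordering of $\{2,\dots,m\}$, independently of the past. During the block, compute $b_2(w^s),\dots,b_m(w^s)$ in this order, one per iteration. Set $\alpha_k=\beta_k/\Gamma_k$, where $\Gamma_k$ is the largest of $\|u_1^k\|$, the values $b_i(w^{s-1})$ of the preceding block (if any), and the values $b_i(w^s)$ computed so far.

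\medskip
{\bf Rule B} (uncapped linesearch). Try $\beta_k,\beta_k/2,\beta_k/4,\dots$, and accept the first stepsize whose cycle satisfies $\eta_k\alpha_k\le\beta_k$.
\end{minipage}}\end{center}

\subsection{Convergence Analysis}\label{conv}

Since $z_{i-1}^k\in C_k$, we have $\|z_i^k-z_{i-1}^k\|\le\alpha_k\|u_i^k\|$. The last property in \eqref{inner}, with $x=P_C(z^k)$, gives
\begin{equation}\label{move}
\|z_0^k-z^k\|\le2\dist(z^k,C).
\end{equation}

The following criterion reduces \eqref{H2} to two properties that are easy to check. Its first step follows \cite[Propositions 3.2 and 3.3]{BD}, and its last step is the classical ergodic argument of \cite{Bruck,Passty}. The new point is the second step, which needs no boundedness of the operators on bounded sets.

\begin{proposition}\label{criterion}
Assume that $S_*\ne\emptyset$ and that a run of Algorithm A has the following properties.
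\begin{enumerate}
\item[\bf(a)] $\sup_k\eta_k\alpha_k/\beta_k<\infty$.
\item[\bf(b)] If $(z_0^k)$ converges strongly, then $\liminf_k\alpha_k/\beta_k>0$.
\end{enumerate}
Then \eqref{H2} holds, and $(x^k)$ converges weakly to a point of $S_*$.
\end{proposition}
\begin{proof}
Let $A$ be the supremum in (a). Then $\alpha_k\le A\beta_k$, any two points of the $k$th cycle are within $mA\beta_k$ of each other, and
\begin{equation}\label{feas}
\dist(z^{k+1},C)\le(\theta+mA)\beta_k.
\end{equation}

\emph{Basic inequality.} Take $x\in C$, $v_i\in T_i(x)$ and $v=\sum_iv_i$. Put $\gamma_i^k=\la u_i^k-v_i,z_{i-1}^k-x\ra\ge0$ and $\gamma_k=\sum_i\gamma_i^k$. As $x\in C_k$,
\[
\|z_i^k-x\|^2\le\|z_{i-1}^k-x\|^2-2\alpha_k\gamma_i^k-2\alpha_k\la v_i,z_{i-1}^k-x\ra+A^2\beta_k^2.
\]
We replace $z_{i-1}^k$ by $z^{k+1}$ in the inner product, sum over $i$ and use \eqref{inner}. With $L=mA^2(1+2\sum_i\|v_i\|)$, this gives
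\begin{equation}\label{basic}
\|z^{k+1}-x\|^2\le\|z^k-x\|^2-2\alpha_k\gamma_k-2\alpha_k\la v,z^{k+1}-x\ra+L\beta_k^2.
\end{equation}
Now let $(x,v)$ solve \eqref{vi}. Then $\la v,z^{k+1}-x\ra\ge-\|v\|\dist(z^{k+1},C)$. By \eqref{feas} and \eqref{basic}, the sequence $(\|z^k-x\|)$ converges and $\sum_k\alpha_k\gamma_k<\infty$. In particular, the points $z_i^k$ form a bounded set.

\emph{Divergence of $\sum_k\alpha_k$.} Keep the solution $(x,v)$, and apply Lemma \ref{coerc} with $a=x$:
\[
r\|u_i^k\|\le\gamma_i^k+(\|v_i\|+M)\|z_{i-1}^k-x\|+Mr.
\]
Hence $\eta_k\le L'(1+\gamma_k)$ for some constant $L'$. Suppose that $\sum_k\alpha_k<\infty$. Then $\sum_k\alpha_k\eta_k<\infty$. For every $y\in C$ we have $\|z^{j+1}-y\|\le\|z^j-y\|+m\alpha_j\eta_j$. Taking $y=P_C(z^k)$, we obtain
\[
\|z^l-z^k\|\le2\dist(z^k,C)+m\sum_{j\ge k}\alpha_j\eta_j\qquad(l\ge k).
\]
By \eqref{feas}, $(z^k)$ is a Cauchy sequence, and by \eqref{move} so is $(z_0^k)$. Now (b) gives $\sum_k\alpha_k=\infty$, a contradiction. Together with (a), this proves \eqref{H2}.

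\emph{Weak convergence.} We have $x^{k+1}=\sigma_k^{-1}\sum_{j\le k}\alpha_jz^{j+1}$ and $\sigma_k\to\infty$. So $(x^k)$ is bounded, and $\dist(x^k,C)\to0$ by \eqref{feas} and convexity. For any $x\in C$ and $v\in T(x)$, summing \eqref{basic} yields
\[
2\la v,x^{k+1}-x\ra\le\frac1{\sigma_k}\Big(\|z^0-x\|^2+L\sum_j\beta_j^2\Big)\longrightarrow0.
\]
By Lemma \ref{facts}(b), all weak cluster points of $(x^k)$ lie in $S_*$. Let $p$ and $q$ be two of them. Since $\|z^k-p\|^2-\|z^k-q\|^2$ converges, so does $\la z^k,p-q\ra$, and hence so does $\la x^k,p-q\ra$. Therefore $\la p,p-q\ra=\la q,p-q\ra$, that is, $p=q$.
\end{proof}

Next we show that probes control a whole cycle. Here $\rho$ and $\kappa$ are the constants of Lemma \ref{probe}. The rules do not need to know them.

\begin{lemma}\label{safe}
Let $w\in\HH$, and let $\alpha_k=\beta_k/\Gamma_k$ with $\Gamma_k\ge\max\{1,\|u_1^k\|,b_2(w),\dots,b_m(w)\}$. If $\|z_0^k-w\|+m\kappa\beta_k\le\rho$, then $\eta_k\alpha_k\le\kappa\beta_k$.
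\end{lemma}
\begin{proof}
We show by induction that $\|u_i^k\|\le\kappa\Gamma_k$. This is clear for $i=1$. If it holds for the indices below $i$, then $\|z_{i-1}^k-w\|\le\|z_0^k-w\|+(i-1)\kappa\beta_k\le\rho$. Lemma \ref{probe} then gives $\|u_i^k\|\le\kappa b_i(w)\le\kappa\Gamma_k$.
\end{proof}

\begin{theorem}\label{th-up}
In every Hilbert space, under (H1), Rules D, R and B are universal. On every solvable problem they satisfy \eqref{H2}, almost surely in the case of Rule R.
\end{theorem}
\begin{proof}
We verify the hypotheses of Proposition \ref{criterion}.

\emph{Rule D.} Since $\beta_k\to0$, Lemma \ref{safe} with $w=z_0^k$ gives (a). If $z_0^k\to\bar z$, then local boundedness at $\bar z$ and at $2\bar z$ shows that $(\Gamma_k)$ is bounded. This gives (b).

\emph{Rule R.} Property (b) follows in the same way. For (a), call iteration $j$ \emph{safe} if $\eta_j\alpha_j\le\kappa\beta_j$, and call a block safe if all its iterations are. If $j$ is safe, then $\|z^{j+1}-z_0^j\|\le m\kappa\beta_j$. By \eqref{inner} and \eqref{move}, it follows that
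\begin{equation}\label{drift}
\|z_0^{j+1}-z_0^j\|\le(2\theta+3m\kappa)\beta_j.
\end{equation}
Choose $s_0\ge1$ such that, for every $s\ge s_0$, the sum of $(2\theta+3m\kappa)\beta_j$ over blocks $s-1$ and $s$ is at most $\rho$. We claim that a block $s\ge s_0$ is safe in each of two cases:
\begin{enumerate}
\item[(i)] its first probe returns the largest of $b_2(w^s),\dots,b_m(w^s)$;
\item[(ii)] block $s-1$ is safe.
\end{enumerate}
Put $w=w^s$ in case (i) and $w=w^{s-1}$ in case (ii), and let $l$ be the iteration in which $w=z_0^l$ was set. In both cases, $\Gamma_k\ge\max_{i\ge2}b_i(w)$ for every $k$ in block $s$. If iterations $l,\dots,k-1$ are safe, then \eqref{drift} gives $\|z_0^k-w\|+m\kappa\beta_k\le\rho$, so $k$ is safe by Lemma \ref{safe}. The claim follows by induction on $k$.

The numbers $b_i(w^s)$ are determined before the ordering of block $s$ is drawn. Hence (i) has conditional probability at least $1/(m-1)$, given the past. Almost surely it occurs for some $s\ge s_0$, and then all later blocks are safe by (ii). This proves (a).

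\emph{Rule B.} Take $r$ and $M$ from Lemma \ref{facts}(a) at the point $z_0^k$. A trial stepsize not exceeding $\min\{\beta_k,r/m\}/M$ keeps the cycle within distance $r$ of $z_0^k$, and so passes the test. Thus the search stops, and (a) holds. If $z_0^k\to\bar z$, take $r$ and $M$ at $\bar z$ instead. For large $k$, every trial stepsize not exceeding $\beta_k/M$ passes the test, so $\alpha_k\ge\beta_k/(2M)$.
\end{proof}

\section{Lower Bounds}\label{lower}

All operators in this section are gradients, $T_i=\nabla f_i$, of convex $C^\infty$ functions. We strengthen the rules by letting each evaluation disclose the germ of $f_i$ at the point, hence its value and all its derivatives. When $C=\HH$ we take $c\equiv-1$, so that $z_0^k=z^k$ and $C_k=\HH$.

The first two proofs share a scheme. We start with functions equal to $\omega$ and modify them by Lemma \ref{surgery} while the rule runs. We maintain closed balls $B_k$ with center $0$ and radii $R_k>0$, where $R_{k+1}\ge R_k+1$. In iteration $k$ we make finitely many modifications. In each of them, the set $K$ contains $B_k$ and every point at which the function concerned has already been evaluated.

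Consequently, on every ball the functions are eventually left unchanged. Their limits are strictly convex, $C^\infty$ and equal to $\omega$ near $0$, and they have the germs that were disclosed. A deterministic rule, applied to these limits, therefore produces exactly the run we construct.

\begin{theorem}\label{th-det}
Let $m\ge2$, $\HH=C=\RR^2$ and $z^0\ne0$. For every deterministic rule with at most $m-2$ probes per iteration, there are strictly convex $C^\infty$ functions $f_1,\dots,f_m$, all minimized at $0$, for which $\|x^k\|\to\infty$.
\end{theorem}
\begin{proof}
We maintain the following invariant: all evaluations before iteration $k$ took place in $B_k$, and $\|z^k\|\ge3R_k$. It holds for $k=0$ with $R_0=\|z^0\|/3$.

First we make sure that no stepsize, short or long, can lead the cycle back into $B_k$. Let $\Lambda$ be a common Lipschitz constant of the current functions. Put $\hat z=z^k/\|z^k\|$, take a unit vector $e\perp\hat z$, and define
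\[
\nu=\frac{\hat z+e}{\sqrt2},\qquad\mu=\frac{\hat z-2e}{\sqrt5}.
\]
Then $\la z^k,\nu\ra>R_k$, $\la z^k,\mu\ra>R_k$ and $\la\nu,\mu\ra=-1/\sqrt{10}$. Before $u_1^k$ is evaluated, apply Lemma \ref{surgery} to $f_1$ with $y=z^k$, $K=B_k$, this $\nu$, and $G=\sqrt{10}\,m\Lambda$. With the resulting functions and any stepsize $\alpha>0$, the points of the cycle have the form $z_i^k=z^k-\alpha(G\nu+\xi_i)$, where $\|\xi_i\|\le m\Lambda$. Hence
\begin{equation}\label{outside}
\|z_i^k\|\ge\la z_i^k,\mu\ra\ge\la z^k,\mu\ra+\alpha\Big(\frac G{\sqrt{10}}-m\Lambda\Big)>R_k\qquad(1\le i\le m).
\end{equation}

Answer the probes with the current functions, until the rule announces $\alpha_k$. Some $f_j$ with $2\le j\le m$ has not been probed in this iteration. Run the cycle up to $z_{j-1}^k$. By \eqref{outside}, the following statement holds for $i=j$.
\begin{quote}
The point $z_{i-1}^k$ lies outside a closed ball $K\supseteq B_k$, centered at $0$, that contains all points at which $f_i$ has been evaluated.
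\end{quote}
For $i=j,\dots,m$ in turn, apply Lemma \ref{surgery} to $f_i$ with this $K$, with $y=z_{i-1}^k$ and with $\nu=y/\|y\|$. The next point of the cycle is then
\[
z_i^k=y-\alpha_k\big(\nabla f_i(y)+G\nu\big),
\]
where $\nabla f_i(y)$ is the gradient before the modification. Since $\alpha_k>0$ is already fixed, $\|z_i^k\|\to\infty$ as $G\to\infty$. For $i<m$, a large $G$ therefore makes the statement true for $i+1$.

For $i=m$, first choose $R_{k+1}\ge R_k+1$ such that $B_{k+1}$ contains $z_{m-1}^k$ and all earlier evaluation points. Then choose $G$ so large that $\|z^{k+1}\|\ge3R_{k+1}$ and $\|x^{k+1}\|\ge k$. This restores the invariant.
\end{proof}

A single trial cycle already makes $m-1$ probes, so Theorem \ref{th-det} does not rule out linesearches. They fail for a geometric reason. Within an iteration they evaluate $T_2$ only along one ray, and this ray can be kept on the boundary of the convex hull of all evaluation points of $T_2$.

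\begin{theorem}\label{th-ls}
Let $m\ge2$, $\HH=C=\RR^2$ and $z^0\ne0$. For every deterministic capped linesearch, there are strictly convex $C^\infty$ functions $f_1,f_2$, both minimized at $0$, such that with $f_3=\dots=f_m=0$ we have $\|x^k\|\to\infty$.
\end{theorem}
\begin{proof}
We maintain a unit vector $d_k$ and the following invariant. Before iteration $k$, the function $f_1$ has been evaluated only in $B_k$, the function $f_2$ has been evaluated only in the half-strip $B_k+\RR_+d_k$, and
\begin{equation}\label{inv}
\|z^k\|\ge2R_k,\qquad|\la z^k,d_k\ra|\le\tfrac12\|z^k\|.
\end{equation}
It holds for $k=0$ with $R_0=\|z^0\|/2$ and $d_0\perp z^0$.

Put $\hat z=z^k/\|z^k\|$, and let $e\perp\hat z$ be the unit vector with $\la e,d_k\ra\ge\sqrt3/2$. Before $u_1^k$ is evaluated, apply Lemma \ref{surgery} to $f_1$ with $y=z^k$, $K=B_k$ and direction $(\hat z+e)/\sqrt2$. As $G\to\infty$, the vector $d_{k+1}:=-u_1^k/\|u_1^k\|$ tends to $-(\hat z+e)/\sqrt2$. So one of the unit vectors orthogonal to $d_{k+1}$, say $\nu$, tends to $(\hat z-e)/\sqrt2$. By \eqref{inv}, we can fix $G$ such that
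\[
\la\nu,d_k\ra<0\qquad\text{and}\qquad\la\nu,z^k\ra>R_k.
\]
Then $\la x,\nu\ra\le R_k$ on $B_k+\RR_+d_k$, whereas $\la x,\nu\ra=\la z^k,\nu\ra>R_k$ on the ray $z^k+\RR_+d_{k+1}$. Every evaluation of $f_2$ in iteration $k$ takes place on this ray. Now, before any trial, choose $R_{k+1}\ge R_k+1$ such that $B_{k+1}$ contains $z^k$ and all earlier evaluation points of $f_1$ and $f_2$.

Trials with stepsize $0$, and repeated trials, are answered with the current functions. Suppose that the rule tries or announces a stepsize $a>0$ that it has not yet tried in this iteration, and put $y=z^k-au_1^k$. Let $K$ consist of $B_k$ and all points at which $f_2$ has been evaluated so far. Then $y\notin K$, and $\la x-y,\nu\ra\le0$ on $K$. We apply Lemma \ref{surgery} to $f_2$ at $y$. The cycle with stepsize $a$ then ends at
\[
z^+=y-a\big(\nabla f_2(y)+G\nu\big),
\]
where $\nabla f_2(y)$ is the gradient before the modification. As $G\to\infty$, we have $\|z^+\|\to\infty$, while $\la z^+,d_{k+1}\ra$ stays fixed. Choose $G$ such that
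\[
\|z^+\|\ge2R_{k+1},\qquad|\la z^+,d_{k+1}\ra|\le\tfrac12\|z^+\|,\qquad\Big\|\frac{\sigma_{k-1}x^k+az^+}{\sigma_{k-1}+a}\Big\|\ge k.
\]
Later modifications do not change this outcome. Because of the cap, the iteration ends after finitely many modifications. Whichever stepsize is announced, the invariant is restored and $\|x^{k+1}\|\ge k$.
\end{proof}

For the remaining two theorems, fix a convex $C^\infty$ function $h:\RR\to\RR$ with $h=0$ on $(-\infty,\frac14]$ and $h'=1$ on $[\frac12,\infty)$. We first show that randomization cannot replace the last probe.

\begin{theorem}\label{th-rand}
Let $m\ge2$, $\HH=C=\RR^2$, $z^0=(2,0)$ and $\varepsilon>0$. For every randomized rule without probes, there are convex $C^\infty$ functions $f_1,\dots,f_m$, whose sum attains its minimum, for which $\|x^k\|\to\infty$ with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}
We take $f_1(s,t)=t$, $f_2(s,t)=\phi(s)-t$ and $f_i=0$ for $i\ge3$, where
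\[
\phi(s)=\sum_{l\ge0}G_l\,h(|s|-R_l),\qquad G_l>0,\quad R_0=1,\quad R_{l+1}\ge R_l+1.
\]
The sum is locally finite, so $\phi$ is convex and $C^\infty$, and it is minimized at $0$. The iterates are $z^k=(s_k,0)$, with $s_{k+1}=s_k-\alpha_k\phi'(s_k)$.

We choose the constants inductively, together with decreasing events $E_k$. Suppose that $R_0,\dots,R_k$ and $G_0,\dots,G_{k-1}$ have been chosen. Suppose also that, on $E_k$, the run for the corresponding partial sum of $\phi$ satisfies
\[
|s_l|<R_k\quad(l<k),\qquad|s_k|\ge R_k+1.
\]
For $k=0$, we let $E_0$ be the whole probability space. The remaining terms of $\phi$ vanish on $[-R_k,R_k]$, and $\alpha_k$ is announced before $f_2$ is evaluated in iteration $k$. So, on $E_k$, the variables $s_l$, $\alpha_l$ and $x^l$ with $l\le k$ do not depend on these terms.

Choose $R_{k+1}\ge R_k+1$ such that $|s_k|<R_{k+1}$ on $E_k$, outside a set of probability at most $\varepsilon2^{-k-2}$. Now add the term with coefficient $G_k$. On $E_k$ we have $|s_{k+1}|\ge\alpha_kG_k-|s_k|$. Hence $|s_{k+1}|$ and $\|x^{k+1}\|$ tend to infinity pointwise on $E_k$ as $G_k\to\infty$. Fix $G_k$ such that
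\[
|s_{k+1}|\ge R_{k+1}+1\qquad\text{and}\qquad\|x^{k+1}\|\ge k
\]
on $E_k$, outside a further set of probability at most $\varepsilon2^{-k-2}$. Remove the two exceptional sets from $E_k$ to obtain $E_{k+1}$. The event $\bigcap_kE_k$ has probability at least $1-\varepsilon$, and on it $\|x^k\|\to\infty$.
\end{proof}

So far the feasible set has been unbounded. In infinite dimension, bounding it does not help.

\begin{theorem}\label{th-ball}
Let $m\ge2$, let $\HH$ be infinite-dimensional, and let $c(x)=\|x\|-1$ and $\|z^0\|>1$. For every deterministic rule with at most $m-2$ probes per iteration, there are convex $C^\infty$ functions $f_1,\dots,f_m:\HH\to\RR$, all minimized at $0$, for which $\|x^k\|\to\infty$.
\end{theorem}
\begin{proof}
If $\|z^k\|>1$, the Inner Loop stops after one subgradient cut, with $z_0^k=z^k/\|z^k\|$ and $C_k=\{x:\la x,z_0^k\ra\le1\}$.

We start with $f_i=0$ and add terms of the form $G\,h(\la x,a\ra)$, where $G>0$ and $\|a\|\le3$. Each time, $a$ is orthogonal to all points at which the function concerned has been evaluated. The new term thus vanishes within distance $1/12$ of these points and of $0$. Call a unit vector \emph{fresh} if it is orthogonal to the finitely many vectors that have occurred so far.

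Our invariant is that, at the start of iteration $k$, there is a unit vector $e$, orthogonal to all earlier evaluation points, with
\[
\|z^k\|>1,\qquad\la z^k,e\ra\ge\tfrac12\|z^k\|.
\]
For $k=0$ we take $e=z^0/\|z^0\|$.

Let $\Lambda\ge1$ be a common Lipschitz constant of the current functions, and let $e'$ be fresh. Add $G\,h(\la x,e+e'\ra)$ to $f_1$, with $G=3m\Lambda$. This adds $G(e+e')$ to $u_1^k$. Let $b=e-2e'$. Every point $z=z_0^k-\alpha\big(G(e+e')+\xi\big)$ with $\alpha>0$ and $\|\xi\|\le m\Lambda$ satisfies
\[
\la z,z_0^k\ra\le1-\alpha\Big(\frac G2-m\Lambda\Big)\le1,\qquad\la z,b\ra\ge\frac12+\alpha\big(G-\sqrt5\,m\Lambda\big)\ge\frac12.
\]
By induction along the cycle, with the current functions the projections are inactive and $\la z_i^k,b\ra\ge\frac12$ for all $i$, whatever the stepsize.

Answer the probes with the current functions. Once $\alpha_k$ is announced, choose $j\ge2$ such that $f_j$ was not probed in this iteration, and run the cycle up to $z_{j-1}^k$. The following statement holds for $i=j$.
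\begin{quote}
The vector $b$ is orthogonal to all points at which $f_i$ has been evaluated, $\|b\|\le\sqrt5$, and $\la z_{i-1}^k,b\ra\ge\frac12$.
\end{quote}
For $i=j,\dots,m$ in turn, take a fresh vector $e''$ and add $G\,h(\la x,b-2e''\ra)$ to $f_i$. Then
\[
z_i^k=P_{C_k}\big(q-\alpha_kG(b-2e'')\big),
\]
where $q\perp e''$ does not depend on $G$. Since $e''\perp z_0^k$ and $0\in C_k$, we get
\[
\la z_i^k,e''\ra=2\alpha_kG,\qquad\|z_i^k\|\le\|q\|+3\alpha_kG.
\]
For large $G$, therefore, $\|z_i^k\|>1$ and $\la z_i^k,e''\ra\ge\frac12\|z_i^k\|$. If $i<m$, the statement holds for $i+1$ with $e''$ in place of $b$. If $i=m$, the invariant is restored with $e''$ in place of $e$, and we can also ensure $\|x^{k+1}\|\ge k$.

It remains to check that the infinite sums define functions. The vectors $e,e',e''$ of all iterations form an orthonormal sequence. Each vector $a$ is a combination of its members, and each member occurs in only finitely many vectors $a$. As $\|a\|\le3$, the vectors $a$ tend weakly to $0$. Given $x\in\HH$, all but finitely many of them satisfy $\la x,a\ra\le1/8$, and their terms vanish within distance $1/24$ of $x$. So the sums are locally finite. They define nonnegative convex $C^\infty$ functions that vanish at $0$ and have the disclosed germs.
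\end{proof}

We can now state the exact counts.

\begin{corollary}
Let $m\ge2$ and $\dim\HH\ge2$. The least $n$ for which there is a universal rule with at most $n$ probes in every iteration is $m-1$ for deterministic rules and $1$ for randomized rules. Among deterministic linesearches, Rule B is universal and no capped one is.
\end{corollary}
\begin{proof}
The positive statements are Theorem \ref{th-up}. For the negative ones, let $E\subseteq\HH$ be a two-dimensional subspace, start in $E$, and consider functions of the form $f_i\circ P_E$. The iterates stay in $E$, and an evaluation at $y$ is determined by an evaluation of $f_i$ at $P_E(y)$. So a rule in $\HH$ induces a rule of the same kind in $E$, to which Theorems \ref{th-det}, \ref{th-ls} and \ref{th-rand} apply.
\end{proof}

\section{Final Remarks}\label{remarks}

Prior information can make probes unnecessary. Suppose that $\|u\|\le A\,\Phi(\|y\|)$ for all $u\in T_i(y)$, where $\Phi\ge1$ is a known nondecreasing function and $A$ may be unknown. Then $\alpha_k=\beta_k/\Phi(\|z_0^k\|+1)$ satisfies the hypotheses of Proposition \ref{criterion}, by the induction used in Lemma \ref{safe}. With $\Phi=\exp$, this covers polynomial growth of unknown degree. If $C$ is compact, the operators are bounded on a neighborhood of $C$, and $\alpha_k=\beta_k$ works for the same reason. Theorem \ref{th-ball} shows that compactness cannot be weakened to boundedness.

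More informative probes do not lower the count in Theorem \ref{th-det}. Its proof is unchanged if each probe discloses $f_i$ on a whole bounded set chosen by the rule, because the balls in the construction can be taken to contain these sets. The proof also allows the order of the operators to change deterministically, provided that it is announced at the start of each iteration.

On the other hand, the lower bounds use the form of Algorithm A in an essential way. They do not apply to methods that skip a cycle, clip an operator value, or choose a new stepsize after each evaluation. Nor do they bound the average number of probes. What they show is that the cycle \eqref{cycle} cannot be made convergent on all solvable problems at a cost of $m$ evaluations per iteration. With deterministic stepsizes, $2m-1$ evaluations per iteration suffice, and with randomized stepsizes $m+1$ suffice.

We leave two questions open. The first is whether a randomized capped linesearch can be universal. The second is whether reshuffling the operators at random, in the spirit of the randomized variants suggested in \cite{BD}, permits a universal rule without probes.

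\end{document}
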